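\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Pl}{Pl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
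\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\plim}{p-lim}

\begin{document}

\title[TAP equations for the non-reciprocal MSK model]{A sharp threshold for solving the Thouless-Anderson-Palmer equations by forward iteration in the non-reciprocal multi-species Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the TAP equations of the multi-species Sherrington-Kirkpatrick model when the Gaussian couplings $J_{ij}$ and $J_{ji}$ have a species-dependent correlation in $[0,1]$. We ask which approximate solutions can be reached by a \emph{forward iteration}, which uses coordinatewise operations and products $x\mapsto Jx$. The number of steps is arbitrary, but fixed as $N\to\infty$.

Suppose that the variance profile is irreducible, and that at least one interacting pair of species has correlation less than one. We prove, at every temperature and field and without convexity, that approximate solutions obeying Plefka's stability condition can be reached if and only if the de Almeida-Thouless condition holds. They are then asymptotically unique. If all correlations are less than one and the field vanishes, the only reachable solution, stable or not, is zero.

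As an application, consider the network $\dot x=-x+h+J\tanh x$ with correlation $\kappa<1$, gain $1/(1+\kappa)<\beta<1/\kappa$ and small $h>0$. In the limit $N\to\infty$ its speed is bounded below uniformly in time, whereas the network with $\kappa=1$ relaxes.
\end{abstract}

\maketitle

\section{Introduction and Main results}

In the multi-species Sherrington-Kirkpatrick (MSK) model, the variance of a coupling depends on the types of the two spins that it joins. Wu~\cite{Wu} proved that at high temperature its magnetizations solve the Thouless-Anderson-Palmer (TAP) equations, with an Onsager term that depends on the species. No convexity is needed for this.

Neural networks are a standard motivation for the model, but their couplings are usually not reciprocal: $J_{ij}\ne J_{ji}$. There is then no Hamiltonian, although the TAP equations still make sense. Hertz, Grinstein and Solla~\cite{HGS} and Crisanti and Sompolinsky~\cite{CS87} predicted that an arbitrarily weak asymmetry destroys the spin glass phase.

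We prove a form of this prediction for the TAP equations and for deterministic networks. Once reciprocity fails between a single pair of species, no stable solution other than the replica symmetric one can be reached by iterating the network's own couplings.

\subsection{Non-reciprocal MSK model}
Let $\sS$ be a finite set of species. Partition $\{1,\dots,N\}$ into sets $I_s$, $s\in\sS$, with $|I_s|/N\to\lambda_s>0$, and put $\Lambda=\diag(\lambda_s)$. The variance profile $\Delta^2=(\Delta^2_{st})$ is a nonzero symmetric matrix with nonnegative entries. \emph{Throughout, $\Delta^2$ is assumed irreducible.} It may be indefinite.

Let $(\kappa_{st})$ be a symmetric matrix with entries in $[0,1]$, and let $\beta>0$, $h\ge0$. The coupling matrix $J$ is centered Gaussian, with
\begin{equation}\label{eq:cov}
\E J_{ij}J_{i'j'}=\frac{\beta^2\Delta^2_{st}}{N}\bigl(\delta_{ii'}\delta_{jj'}+\kappa_{st}\delta_{ij'}\delta_{ji'}\bigr),\qquad i\in I_s,\ j\in I_t .
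\end{equation}
Thus $\kappa_{st}$ is the correlation of $J_{ij}$ and $J_{ji}$, and $\kappa\equiv1$ gives the usual MSK couplings. The operator norm of $J$ is bounded with probability tending to one. The diagonal of $J$ has vanishing operator norm, so deleting it changes nothing below. Set
\[
B=\beta^2\Delta^2\Lambda,\qquad K_{st}=\kappa_{st}B_{st},
\]
and note that $\lambda_sB_{st}=\lambda_tB_{ts}$.

We write $\rho(\cdot)$ for the spectral radius and $z$ for a standard Gaussian variable. For $x\in\bR^N$, let
\[
\norm{x}_N^2=\frac1N\sum_i x_i^2,\qquad q_s(x)=\frac1{|I_s|}\sum_{i\in I_s}x_i^2 .
\]

\subsection{TAP equations}
For a vector $V\in[0,\infty)^{\sS}$ of Onsager coefficients, consider the equations
\begin{equation}\label{eq:tap}
m_i=\tanh\bigl(h+(Jm)_i-V_s\,m_i\bigr),\qquad i\in I_s .
\end{equation}
Let $\Res_V(m)$ be the $\norm{\cdot}_N$-distance between the two sides. Three choices of $V$ are of interest.
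\begin{itemize}
\item The cavity coefficient $V=K(\mathbf 1-q(m))$. We call these \emph{the TAP equations} and write $\Res(m)$ for their residual. For $\kappa\equiv1$ they are the equations of~\cite{TAP,Wu}, written with the empirical overlap.
\item The coefficient $V=B(\mathbf 1-q(m))$, obtained for asymmetric kinetic Ising models by second order expansions~\cite{KS,RH}.
\item The choice $V=0$, which gives the equilibria of the analog network of~\cite{SCS}.
\end{itemize}
In each case Brouwer's theorem gives an exact solution. For the TAP equations, Plefka's stability condition~\cite{Ple} reads $\Pl(m)\le1$, where
\[
\Pl(m)=\rho\bigl(\diag(A(m))B\bigr),\qquad A_s(m)=\frac1{|I_s|}\sum_{i\in I_s}(1-m_i^2)^2 .
\]

Most rigorous work concerns reciprocal couplings. The high temperature TAP equations are treated in~\cite{Tal} for the SK model and in~\cite{Wu} for the MSK model, and Hachem~\cite{Hac} studies their iteration for sparse variance profiles. The free energy of non-convex MSK models was found recently~\cite{CIM,BouM}. Bolthausen's iteration~\cite{Bol} solves the SK equations up to the de Almeida-Thouless (AT) line~\cite{AT}, which is the boundary of replica symmetry by~\cite{Lop1}.

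In the reciprocal model the AT line is not an obstacle to iteration. Montanari~\cite{Mon} constructs nonzero approximate TAP solutions at low temperature and zero field, assuming that the support of the Parisi measure has no gap; see~\cite{Lop2} for a proof of that property. Huang and Sellke~\cite{HS} show that stable algorithms do not find strictly stable local optima, which leaves the marginally stable ones available.

For non-reciprocal couplings, the prediction quoted above rests on the solvable spherical model, on approximations, and on simulations; see also~\cite{CS88,EO,MBO}. The fully asymmetric case is special, because a site then receives no reaction from the others~\cite{SCS,MS}. Equilibria of related systems are counted in~\cite{WT,BFK}, and state evolution for message passing with elliptic matrices is proved in~\cite{GHN}. We know of no earlier proof that weak non-reciprocity prevents a network with a nonlinear single-site response from relaxing.

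\subsection{Main results}
A network can apply its coupling matrix, but not the transpose of that matrix. This suggests the following subclass of the general first order methods of~\cite{CMW}.

\begin{defn}
A \emph{forward iteration} $\cA$ produces vectors $x_0,\dots,x_k\in\bR^N$ by
\[
x_{l,i}=f_l^s\bigl(\omega_i,(Jx_0)_i,\dots,(Jx_{l-1})_i\bigr),\qquad i\in I_s .
\]
The $\omega_i$ are independent standard Gaussian vectors of a fixed dimension, independent of $J$. The functions $f^s_l$ are $C^1$ with bounded gradient, and $|f_k^s|\le1$. Neither $k$ nor the functions depend on $N$. The \emph{output} is $m=x_k$.
\end{defn}

The definition allows damping, memory, noise and annealing schedules. It includes approximate message passing and Euler schemes for differential equations. By Lemma~\ref{lem:se} below, $q(m)$, $\Res_V(m)$, $\Res(m)$ and $\Pl(m)$ converge in probability to constants. We denote these by $q(\cA)$, $\Res_V(\cA)$, $\Res(\cA)$ and $\Pl(\cA)$.

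For $h>0$, let $q^*$ be the solution of
\begin{equation}\label{eq:rs}
q_s=\E\tanh^2\bigl(h+z\sqrt{(Bq)_s}\bigr),\qquad s\in\sS .
\end{equation}
We check in Section~\ref{sec:pf1} that it is unique. For $h=0$, let $q^*=0$. The AT parameter is
\[
\alpha=\rho\bigl(\diag(A^*)B\bigr),\qquad A^*_s=\E\sech^4\bigl(h+z\sqrt{(Bq^*)_s}\bigr).
\]
It does not depend on $(\kappa_{st})$. Bolthausen's iteration takes the form $b_{-1}=0$, $b_{0,i}=\sqrt{q_s^*}$ and
\begin{equation}\label{eq:bol}
b_{l+1,i}=\tanh\bigl(h+(Jb_l)_i-(K(\mathbf 1-q^*))_s\,b_{l-1,i}\bigr),\qquad i\in I_s .
\end{equation}

\begin{thm}\label{thm:main}
Let $\beta>0$ and $h\ge0$. Assume that $\kappa_{st}<1$ for at least one pair $s,t$, possibly equal, with $\Delta^2_{st}>0$.
\begin{enumerate}[(a)]
\item If $\alpha>1$, there is $\eps>0$ such that every forward iteration satisfies
\[
\Res(\cA)>\eps\qquad\text{or}\qquad\Pl(\cA)>1+\eps .
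\]
\item If $\alpha\le1$, then $\plim_N\Res(b_l)\to0$ as $l\to\infty$, and $\plim_N\Pl(b_l)=\alpha$ for $l\ge1$. Moreover, for every $\delta>0$ there is $\eps>0$ such that the output $m$ of any forward iteration with $\Res(\cA)\le\eps$ and $\Pl(\cA)\le1+\eps$ satisfies
\[
\limsup_{l\to\infty}\ \plim_{N\to\infty}\norm{m-b_l}_N\le\delta .
\]
\end{enumerate}
\end{thm}

The constant $\eps$ does not depend on the iteration or on its length. Part (a) excludes marginally stable solutions as well as strictly stable ones.

When every interacting pair is non-reciprocal, the stability assumption can be dropped and other Onsager terms can be treated. For $u<1$, let $\phi_u(x)$ be the unique solution $m$ of $m=\tanh(x+um)$. This function is odd, smooth and bounded. Its first two derivatives are bounded, and
\begin{equation}\label{eq:phi}
\phi_u'=\frac{1-\phi_u^2}{1-u(1-\phi_u^2)}>0 .
\end{equation}

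\begin{thm}\label{thm:general}
Assume that $\kappa_{st}<1$ whenever $\Delta^2_{st}>0$. Let $\cA_n$ be forward iterations and let $V_n\to V$ in $[0,\infty)^\sS$. Suppose that $\Res_{V_n}(\cA_n)\to0$ and $q(\cA_n)\to q\ne0$, and that one of the following holds.
\begin{enumerate}[(i)]
\item $V\ge K(\mathbf 1-q)$ coordinatewise.
\item $(Ka)_s<1+V_s$ for all $s$ and all $a\in[0,\infty)^\sS$ with $\rho(\diag(a_t^2)B)\le1$.
\end{enumerate}
Then there is $u\in(-\infty,1)^\sS$ such that, with $Y_s=h+z\sqrt{(Bq)_s}$,
\begin{equation}\label{eq:rsgen}
q_s=\E\phi_{u_s}(Y_s)^2,\qquad
u_s+V_s=\sum_tK_{st}\,\E\phi_{u_t}'(Y_t),\qquad
\rho\Bigl(\diag\bigl(\E\phi_{u_s}'(Y_s)^2\bigr)B\Bigr)\le1 .
\end{equation}
If $h=0$, no such sequence $\cA_n$ exists.
\end{thm}

Condition (i) holds at every temperature for the first two choices of $V$ listed above. So in zero field these equations have no reachable solution other than $0$, in contrast with~\cite{Mon}. For one species with $\Delta^2=1$, condition (ii) reads $\kappa\beta<1+V$. This gives the following statement about analog networks.

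\begin{cor}\label{cor:net}
Take one species, with $\Delta^2=1$ and correlation $\kappa$. Let $x(t)$ solve
\[
\dot x=-x+h\mathbf 1+J\tanh x ,
\]
with i.i.d.\ initial coordinates of finite variance, independent of $J$. For each $t$, the limits
\[
r(t)=\plim_{N\to\infty}\Res_0(\tanh x(t)),\qquad q(t)=\plim_{N\to\infty}\norm{\tanh x(t)}_N^2
\]
exist, and the following hold.
\begin{enumerate}[(a)]
\item If $\kappa=1$, then $T^{-1}\int_0^Tr(t)^2dt\to0$ as $T\to\infty$, for all $\beta$ and $h$.
\item If $\kappa<1$, $\kappa\beta<1$ and $h=0$, then $\inf\{r(t):q(t)\ge\delta\}>0$ for every $\delta>0$.
\item If $\kappa<1$ and $\kappa\beta<1<(1+\kappa)\beta$, then $\inf_{t\ge0}r(t)>0$ for all sufficiently small $h>0$.
\end{enumerate}
\end{cor}

Since $\Res_0(\tanh x)\le\norm{\dot x}_N$, parts (b) and (c) bound the speed from below. Part (a) is the classical Lyapunov argument~\cite{Hop}, included for comparison. For fixed $\beta\in(1/2,1)$, part (c) applies to every $\kappa<1$ sufficiently close to $1$.

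\begin{ex}[Bipartite model]
Let $\Delta^2_{11}=\Delta^2_{22}=0$, $\Delta_{12}^2=1$ and $\kappa_{12}=\kappa<1$. For $i\in I_1$, the TAP equation is
\[
m_i=\tanh\Bigl(h+\sum_{j\in I_2}J_{ij}m_j-\kappa\beta^2\lambda_2(1-q_2(m))\,m_i\Bigr).
\]
Stable approximate solutions can be reached exactly when $\beta^4\lambda_1\lambda_2A_1^*A_2^*\le1$.
\end{ex}

\begin{ex}[One non-reciprocal link]
Let species $1$ be an ordinary SK model, so that $\kappa_{11}=1$. Attach a second species with $\Delta^2_{12}>0$ and $\kappa_{12}<1$. Theorem~\ref{thm:main} applies to the whole system, however small $\lambda_2$, $\Delta_{12}^2$ and $1-\kappa_{12}$ are. Only the value of $\eps$ depends on them.
\end{ex}

We do not prove the prediction of~\cite{HGS,CS87} for stochastic spin dynamics, where~\eqref{eq:tap} is only an approximation to the stationary magnetizations. We always let $N\to\infty$ before the time, and we do not treat algorithms that use $J^{\intercal}$. The network with $\kappa\beta\ge1$ is also left open.

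The mechanism of the proof is as follows. After the Onsager term is removed, the field at a site is a Gaussian variable plus a memory of that site's own past. The memory travels out along one coupling and returns along the reverse one, which costs a factor $\kappa_{st}$. Plefka's condition prevents the rest of the system from making up this loss. Hence the memory vanishes, and the solution is replica symmetric.

To turn this into an inequality, we resample a fraction of all the randomness, chosen so that the output moves by a prescribed small amount. Tuning a perturbation in this way is an idea from overlap gap arguments~\cite{GS,HS}.

\section{Proof of main results}

We first replace a forward iteration by a finite-dimensional \emph{effective process}. For each species $s$, let $\omega^s$ be a copy of $\omega_i$, and let $(\eta^s_l)_{l\le k}$ be an independent centered Gaussian vector. Define recursively
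\begin{equation}\label{eq:eff}
\begin{aligned}
x_l^s&=f_l^s(\omega^s,y_0^s,\dots,y_{l-1}^s),&\qquad y_l^s&=\eta_l^s+\sum_tK_{st}\sum_{j<l}R^t_{lj}\,x_j^s,\\
\E\eta_l^s\eta_j^s&=\sum_tB_{st}\,\E x_l^tx_j^t,& R_{lj}^t&=\E\,\frac{\partial x_l^t}{\partial\eta_j^t}.
\end{aligned}
\end{equation}
In the last formula, $x_l^t$ is viewed as a $C^1$ function of $(\omega^t,\eta^t_0,\dots,\eta^t_{l-1})$, with the earlier coefficients $R$ held fixed. The next lemma is a version of state evolution~\cite{Bol,BM,GHN}. We include a proof because of the block structure.

\begin{lem}\label{lem:se}
On an enlarged probability space there are independent vectors $(\tilde x_{l,i},\tilde y_{l,i})_{l\le k}$, $i\le N$, distributed as $(x_l^s,y_l^s)_{l\le k}$ when $i\in I_s$, such that for every $l\le k$,
\[
\norm{x_l-\tilde x_l}_N+\norm{Jx_l-\tilde y_l}_N\to0\quad\text{in probability}.
\]
\end{lem}

\begin{proof}
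Let $v_1,\dots,v_n$ be orthogonal vectors, where $v_j$ is supported on one species $s(j)$ and $v_j\cdot v_j=|I_{s(j)}|$. Suppose that $v_j$ is determined by $\omega$ and $Jv_1,\dots,Jv_{j-1}$. As in~\cite{Bol}, conditioning on $\omega,Jv_1,\dots,Jv_{n-1}$ amounts to imposing linear constraints on $J$, with the $v_j$ treated as fixed. By~\eqref{eq:cov}, the variables
\[
v\cdot Jv_n\quad(v\perp v_1,\dots,v_{n-1}),\qquad\qquad v_j\cdot Jv_n-\kappa_{s(j)s(n)}\,v_n\cdot Jv_j\quad(j<n)
\]
are uncorrelated with the constraints, so they keep their Gaussian law. Those in the second family, and $v_n\cdot Jv_n$, have variance $O(N)$. Therefore, up to an error that vanishes in $\norm{\cdot}_N$,
\begin{equation}\label{eq:cond}
Jv_n=g_n+\sum_{j<n}\kappa_{s(j)s(n)}\frac{v_n\cdot Jv_j}{|I_{s(j)}|}\,v_j .
\end{equation}
Here $g_n$ is independent of the past, with independent centered Gaussian coordinates of variance $B_{s,s(n)}$ on $I_s$.

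In the effective process, let $\xi_1^t,\xi_2^t,\dots$ be the Gram-Schmidt orthonormalization of $x_0^t,x_1^t,\dots$ in $L^2$, discarding dependent terms. With independent standard Gaussians $\gamma^s_{tj}$, we may write
\[
\eta_l^s=\sum_{t,j}\sqrt{B_{st}}\;\E[x_l^t\xi_j^t]\;\gamma^s_{tj}.
\]
Gaussian integration by parts and the identity $\lambda_sB_{st}=\lambda_tB_{ts}$ give
\begin{equation}\label{eq:mem}
K_{st}\sum_{j<l}R^t_{lj}x^s_j=\kappa_{st}\frac{\lambda_t}{\lambda_s}\sqrt{B_{ts}}\sum_{j'}\E[x_l^t\gamma^t_{sj'}]\;\xi^s_{j'} .
\end{equation}

Now argue by induction on $l$. The claim for $x_l$ follows from the earlier claims, since $f_l^s$ is Lipschitz. Orthonormalize the restrictions of $x_l$ to the species, one at a time, against the earlier $v_j$. Discard a component if its limiting norm is zero. This is harmless because $J$ has bounded operator norm. A retained vector $v_n$ corresponds to some $\xi_j^t$, and we use $g_n$ to define the copies of $\sqrt{B_{st}}\,\gamma_{tj}^s$.

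Consider an earlier vector $v'$, corresponding to $\xi^s_{j'}$. In formula~\eqref{eq:cond} for $Jv'$, the sum is orthogonal to $v_n$. By the law of large numbers, the coefficient of $v'$ in the formula for $Jv_n$ therefore converges to
\[
\kappa_{st}\frac{\lambda_t}{\lambda_s}\sqrt{B_{ts}}\;\E[\xi_j^t\gamma^t_{sj'}] .
\]
This expression is zero for those $\xi^s_{j'}$ that do not precede $\xi_j^t$, by independence. Taking linear combinations and using~\eqref{eq:mem} gives the claim for $Jx_l$.
\end{proof}

From now on, $\norm{\cdot}$ is the $L^2$ norm of a random variable. In an effective process we write
\[
m^s=x_k^s,\qquad \ell^s=h+y_k^s .
\]
We consider sequences of effective processes, whose lengths $k$ may grow arbitrarily fast, and we suppress the index of the sequence. The key result says that the memory term disappears.

\begin{thm}\label{thm:key}
Assume that $\kappa_{st}<1$ for some pair with $\Delta^2_{st}>0$. Fix $a\in\bR^\sS$ and $u\in(-\infty,1)^\sS$, and write $\phi_s=\phi_{u_s}$. Along a sequence of effective processes, set $Y^s=\ell^s-(Ka)_s\,m^s$. Suppose that for every $s$,
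\[
\norm{m^s-\phi_s(Y^s)}\to0,\qquad \E\phi_s'(Y^s)\to a_s,\qquad \E\phi_s'(Y^s)^2\to A_s ,
\]
and that $\rho(\diag(A)B)\le1$. Then $\norm{Y^s-h-\eta_k^s}\to0$ for every $s$.
\end{thm}

We will use two elementary facts repeatedly. First, the Gaussian Poincar\'e inequality is strict for functions that are not affine. Second, for $A,d\in[0,\infty)^\sS$ with $d\ne0$,
\begin{equation}\label{eq:pf}
d_s<A_s(Bd)_s\ \text{ whenever }d_s>0\qquad\Longrightarrow\qquad\rho(\diag(A)B)>1 .
\end{equation}
Indeed, the hypothesis gives $\diag(A)Bd\ge(1+c)d$ for some $c>0$.

\begin{cor}\label{cor:rs}
In Theorem~\ref{thm:key}, suppose also that $\norm{m^s}^2\to q_s$. Then $Y^s$ converges in law to $Y_s=h+z\sqrt{(Bq)_s}$, and
\[
q_s=\E\phi_s(Y_s)^2,\qquad a_s=\E\phi_s'(Y_s),\qquad A_s=\E\phi_s'(Y_s)^2 .
\]
If $h=0$, these relations and $\rho(\diag(A)B)\le1$ force $q=0$.
\end{cor}

\begin{proof}
The variance of $\eta_k^s$ tends to $(Bq)_s$, which gives the limit law and the three relations. If $h=0$, then $\phi_s(Y_s)$ has mean zero. The strict Poincar\'e inequality gives $q_s<A_s(Bq)_s$ whenever $q_s>0$. By~\eqref{eq:pf}, $q=0$.
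\end{proof}

The proof of Theorem~\ref{thm:key} uses a splitting of the randomness. It is the single-site form of revealing a fraction $\theta$ of both $J$ and $\omega$, although we will not need this interpretation.

\begin{lem}\label{lem:split}
Fix an effective process and $\theta\in[0,1]$. One can write
\[
\omega^s=\sqrt\theta\,\hat\omega^s+\sqrt{1-\theta}\,\check\omega^s,\qquad \eta^s=\hat\eta^s+\zeta^s ,
\]
with four independent centered Gaussian vectors, $\hat\omega^s$ and $\check\omega^s$ being standard, so that the following holds. Let $\E'$ be the conditional expectation given $(\hat\omega^s,\hat\eta^s)$, and put
\[
[f,g]=\E f\bar g-\theta\,\E\bigl[(\E'f)(\E'\bar g)\bigr],\qquad [f]=[f,f] .
\]
Then
\begin{equation}\label{eq:zeta}
\E\zeta_l^s\zeta_j^s=\sum_tB_{st}\,[x_l^t,x_j^t] .
\end{equation}
Moreover, $[m^s]$ is continuous in $\theta$. It equals $\norm{m^s}^2$ at $\theta=0$ and vanishes at $\theta=1$.
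\end{lem}

\begin{proof}
We need
\[
\E\hat\eta^s_l\hat\eta^s_j=\theta\sum_tB_{st}\,\E\bigl[(\E'x_l^t)(\E'x^t_j)\bigr].
\]
Since $x^t_l$ involves only $\eta^t_0,\dots,\eta^t_{l-1}$, this formula defines the covariance of $(\hat\eta^s_j)_{j\le l}$ by induction on $l$. That matrix is positive semi-definite. By Jensen's inequality it is dominated by the covariance of $(\eta^s_j)_{j\le l}$, and the difference is~\eqref{eq:zeta}. Continuity in $\theta$ follows by the same induction, because the $x_l^t$ are fixed Lipschitz functions. At $\theta=1$, the induction gives $\zeta=0$ and $\E'x_l^t=x^t_l$.
\end{proof}

We record some consequences of the splitting. First,
\begin{equation}\label{eq:br}
[f]=\norm{f-\E'f}^2+(1-\theta)\norm{\E'f}^2\ \ge\ \max\bigl\{\norm{f-\E'f}^2,\ (1-\theta)\norm{f}^2\bigr\}.
\end{equation}
For $a\in\bC^\sS$, define
\begin{gather*}
\mu^{st}=\sum_{j<k}R^t_{kj}x_j^s-a_t\,m^s,\qquad \nu^s=\sum_tK_{st}\,(\mu^{st}-\E'\mu^{st}),\\
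Z^t=\zeta^t_k,\qquad G^t=\sum_{j<k}R^t_{kj}\zeta^t_j-a_tZ^t,\qquad g_t=\norm{G^t}.
\end{gather*}
The pair $(Z^t,G^t)$ is Gaussian and independent of $(\hat\omega^t,\hat\eta^t)$. By~\eqref{eq:eff}, the variable $Y^s=\ell^s-(Ka)_sm^s$ satisfies
\begin{equation}\label{eq:Y}
Y^s=h+\eta_k^s+\sum_tK_{st}\,\mu^{st}=\E'Y^s+Z^s+\nu^s .
\end{equation}
By~\eqref{eq:zeta},
\begin{equation}\label{eq:var}
g_t^2=\sum_sB_{ts}\,[\mu^{st}],\qquad \norm{Z^t}^2=\sum_sB_{ts}\,[m^s].
\end{equation}
Since $\lambda_sB_{st}=\lambda_tB_{ts}$, every positive vector $p$ satisfies
\begin{equation}\label{eq:swap}
\sum_s\lambda_s\sum_tB_{st}\frac{[\mu^{st}]}{p_t}=\sum_t\frac{\lambda_t\,g_t^2}{p_t}.
\end{equation}
Integration by parts in $\zeta^t$ gives $\E m^t\bar G^t=\sum_{j<k}R^t_{kj}\,\E\zeta_j^t\bar G^t$. This is the identity on which the argument rests:
\begin{equation}\label{eq:ibp}
g_t^2=\E\,m^t\bar G^t-a_t\,\E Z^t\bar G^t .
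\end{equation}
We may replace $m^t$ by $m^t-\E'm^t$ here, so $g_t\le[m^t]^{1/2}+|a_t|\,\norm{Z^t}$. Consequently, if $\delta=\max_s[m^s]$, then
\begin{equation}\label{eq:apriori}
\norm{Z^s}+g_s+\sum_tK_{st}[\mu^{st}]^{1/2}+\norm{\nu^s}\le C\sqrt\delta .
\end{equation}
The constant depends on $B$ and $a$, but not on the effective process or on $\theta$. Taking $\theta=0$ shows that $\ell^s$ and $Y^s$ are bounded in $L^2$, uniformly over all effective processes.

\begin{proof}[Proof of Theorem~\ref{thm:key}]
We may pass to subsequences freely. If $\max_s\norm{m^s}\to0$, the claim follows from~\eqref{eq:Y} and~\eqref{eq:apriori} with $\theta=0$. So assume that $\max_s\norm{m^s}^2$ has a positive limit. Let $\delta>0$ be a smaller constant, to be fixed below. By Lemma~\ref{lem:split}, for all but finitely many terms of the sequence we can choose $\theta$ so that
\[
\max_s\,[m^s]=\delta .
\]
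Below, $C$ depends neither on $\delta$ nor on the term of the sequence.

\emph{Step 1: a bound on $g_s$.} Fix $s$ and drop it from the notation. Put $Y_0=\E'Y$. By~\eqref{eq:Y},
\[
m=\phi(Y_0+Z)+W\nu+o(1)\ \text{ in }L^2,\qquad W=\int_0^1\phi'(Y_0+Z+\tau\nu)\,d\tau .
\]
Insert this in~\eqref{eq:ibp}. Integration by parts gives $\E\phi(Y_0+Z)G=\E\phi'(Y_0+Z)\,\E ZG$. Since $\phi''$ is bounded,
\[
|\E\phi'(Y_0+Z)-a|\le C\norm{\nu}+o(1).
\]
Hence
\[
g^2\le C\norm{\nu}\,\norm{Z}\,g+\norm{\nu}\,\norm{WG}+o(1)\,g .
\]
We have $|W-\phi'(Y_0)|\le C\min\{1,|Z|+|\nu|\}$. By~\eqref{eq:apriori}, this difference has $L^4$ norm at most $C\delta^{1/4}$. Since $G$ is Gaussian and independent of $Y_0$,
\[
\norm{WG}\le\bigl(\norm{\phi'(Y_0)}+C\delta^{1/4}\bigr)g\le\bigl(\sqrt A+C\delta^{1/4}+o(1)\bigr)g .
\]
Restoring the species, we obtain
\begin{equation}\label{eq:step1}
g_s^2\le\bigl(\sqrt{A_s}+C\delta^{1/4}\bigr)^2\norm{\nu^s}^2+o(1).
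\end{equation}

\emph{Step 2: contraction.} Let $\tilde B_{st}=\kappa_{st}^2B_{st}$. Each $A_s$ is positive, because $Y^s$ is tight and $\phi_s'>0$. Thus $\diag(A)B$ is irreducible. Also $\tilde B\le B$ entrywise and $\tilde B\ne B$. By the Perron-Frobenius theorem,
\[
\rho(\diag(A)\tilde B)<\rho(\diag(A)B)\le1 .
\]
This is the only use of non-reciprocity in the proof. It gives a positive vector $p$ with $A_s(\tilde Bp)_s<p_s$ for all $s$. Now fix $\delta$ so small that, for some $c<1$,
\[
\bigl(\sqrt{A_s}+C\delta^{1/4}\bigr)^2(\tilde Bp)_s\le c\,p_s\qquad\text{for all }s.
\]
By~\eqref{eq:br} and the Cauchy-Schwarz inequality,
\[
\norm{\nu^s}^2\le\Bigl(\sum_t\kappa_{st}B_{st}[\mu^{st}]^{1/2}\Bigr)^2\le(\tilde Bp)_s\sum_tB_{st}\frac{[\mu^{st}]}{p_t}.
\]
Multiply~\eqref{eq:step1} by $\lambda_s/p_s$, sum over $s$, and use~\eqref{eq:swap}. The result is
\[
\sum_s\frac{\lambda_sg_s^2}{p_s}\le c\sum_s\frac{\lambda_sg_s^2}{p_s}+o(1).
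\]
So $g_s\to0$ for all $s$. By~\eqref{eq:var}, $[\mu^{st}]\to0$ whenever $B_{st}>0$. In particular $\norm{\nu^s}\to0$.

\emph{Step 3: $\theta$ stays away from $1$.} Suppose that $\theta\to1$ along a subsequence. We may assume that $[m^s]\to d_s$, where $\max_sd_s=\delta$, and that $\E'Y^s$ converges in law to some variable $U_s$. By Step 2,
\[
m^s=\phi_s(\E'Y^s+Z^s)+o(1)\quad\text{in }L^2 .
\]
By~\eqref{eq:br}, $[m^s]=\norm{m^s-\E'm^s}^2+o(1)$. By~\eqref{eq:var}, $\norm{Z^s}^2\to(Bd)_s$. Therefore, with $z$ independent of $U_s$,
\[
d_s=\E\Var\Bigl(\phi_s\bigl(U_s+z\sqrt{(Bd)_s}\bigr)\,\Big|\,U_s\Bigr),\qquad
A_s=\E\phi_s'\bigl(U_s+z\sqrt{(Bd)_s}\bigr)^2 .
\]
The strict Poincar\'e inequality gives $d_s<A_s(Bd)_s$ whenever $d_s>0$. By~\eqref{eq:pf}, this contradicts $\rho(\diag(A)B)\le1$.

Thus $\limsup\theta<1$. Now~\eqref{eq:br} and Step 2 show that $\norm{\mu^{st}}\to0$ whenever $B_{st}>0$. The first equality in~\eqref{eq:Y} completes the proof.
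\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf1}
We first check that $q^*$ is well defined for $h>0$. Brouwer's theorem gives a solution of~\eqref{eq:rs}, and every solution is positive. Let $\Phi(v)=\E\tanh^2(h+z\sqrt v)$. The Lata\l a-Guerra lemma states that $\Phi(v)/v$ is strictly decreasing on $(0,\infty)$; see~\cite[Proposition 1.3.8 and Appendix A.14]{Tal}. On the other hand,
\[
\sqrt v\,\Phi(v)=\frac1{\sqrt{2\pi}}\int\tanh^2(y)\,e^{-(y-h)^2/2v}\,dy
\]
is increasing.

Suppose that $q\ne q'$ are two solutions, and let $\tau>1$ be the least number such that all ratios $q_s/q'_s$ lie in $[1/\tau,\tau]$. The ratios $(Bq)_s/(Bq')_s$ lie in the same interval. The two monotonicity properties then place every ratio $\Phi((Bq)_s)/\Phi((Bq')_s)$ in the open interval $(1/\tau,\tau)$. This contradicts the choice of $\tau$.

\emph{Part (a).} Let $\cA_n$ be any sequence with
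\begin{equation}\label{eq:seq}
\Res(\cA_n)\to0,\qquad\limsup_n\Pl(\cA_n)\le1 .
\end{equation}
Along a subsequence, $\norm{m^s}^2\to q_s$ and $\E(1-(m^s)^2)^2\to A_s$. By Lemma~\ref{lem:se}, the hypotheses of Theorem~\ref{thm:key} hold with $u=0$ and $a=\mathbf 1-q$. Corollary~\ref{cor:rs} gives $q=q^*$ and $A=A^*$. Hence $\alpha\le1$, which proves (a). We have also shown that~\eqref{eq:seq} implies
\begin{equation}\label{eq:form}
\norm{m^s}^2\to q_s^*,\qquad \norm{m^s-\tanh(h+\eta_k^s)}\to0 .
\end{equation}

\emph{Part (b).} If $h=0$, then $b_l=0$, and the claims follow from~\eqref{eq:form}. Let $h>0$. We extend Bolthausen's convergence argument to several species.

Let $\eta,\eta'$ be centered and jointly Gaussian, each of variance $(Bq^*)_s$, with $\E(\eta-\eta')^2=v$. Put
\[
\Psi_s(v)=\E\bigl(\tanh(h+\eta)-\tanh(h+\eta')\bigr)^2 .
\]
Let $c_j$ be the coefficients of $\tanh(h+\eta)$ in the orthonormal Hermite basis, and let $\tau$ be the correlation of $\eta$ and $\eta'$. Then
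\begin{equation}\label{eq:psi}
\Psi_s(v)=2\sum_{j\ge1}c_j^2(1-\tau^j)\le2(1-\tau)\sum_{j\ge1}j\,c_j^2=A_s^*\,v ,
\end{equation}
and the inequality is strict when $v>0$.

By induction, the effective process of~\eqref{eq:bol} satisfies $x_{l+1}^s=\tanh(h+\eta_l^s)$ and $\norm{x^s_l}^2=q_s^*$, and its only nonzero response coefficients are $R^s_{l+1,l}=1-q^*_s$. In particular, $\Pl(b_l)\to\alpha$ in probability for $l\ge1$. The increments $d^l_s=\norm{x_{l+1}^s-x_l^s}^2$ obey
\[
d^{l+1}_s=\Psi_s\bigl((Bd^l)_s\bigr).
\]
Let $\pi>0$ be a left Perron vector of $\diag(A^*)B$. By~\eqref{eq:psi} and $\alpha\le1$, this continuous recursion strictly decreases $\pi\cdot d$ at every $d\ne0$. Compactness gives $d^l\to0$. Since
\[
h+y_l^s-(K(\mathbf 1-q^*))_s\,x_l^s=h+\eta_l^s+(K(\mathbf 1-q^*))_s\,(x_{l-1}^s-x_l^s),
\]
the limiting residual of $b_l$ tends to zero.

If the last assertion of (b) failed, there would be iterations satisfying~\eqref{eq:seq}, and integers $l_n\to\infty$, with $\plim_N\norm{m-b_{l_n}}_N\ge\delta$. Run~\eqref{eq:bol} for $l_n$ steps and then run $\cA_n$. This is a single forward iteration with output $m$, so~\eqref{eq:form} holds in its effective process. There we also have
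\[
\norm{x^s_{l_n}-\tanh(h+\eta^s_{l_n})}\to0 .
\]
Along a subsequence, $\norm{m^s-x^s_{l_n}}^2\to d_s$ with $d\ne0$. Then $\E(\eta_k^s-\eta^s_{l_n})^2\to(Bd)_s$, so $d_s=\Psi_s((Bd)_s)$. By~\eqref{eq:psi} and~\eqref{eq:pf}, $\alpha>1$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
We will use the following change of Onsager coefficient. For $u<1$ and $\tilde m=\tanh(x+um)$, we have $\tilde m=\phi_u(x+u(m-\tilde m))$. Hence
\begin{equation}\label{eq:change}
|m-\phi_u(x)|\le C_u\,|m-\tanh(x+um)| .
\end{equation}

Put $F_s=\phi_{-V_s}$, so that $0<F_s'\le1$. By Lemma~\ref{lem:se} and~\eqref{eq:change}, $\norm{m^s-F_s(\ell^s)}\to0$. After passing to a subsequence, $\ell^s$ converges in law to a finite variable $L_s$. The next lemma shows that a stability condition holds automatically. It uses neither (i) nor (ii).

\begin{lem}\label{lem:root}
There is $a\in\bR^\sS$ such that the variables
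\[
w_s=\frac{F_s'(L_s)}{1-(Ka)_sF_s'(L_s)}
\]
are almost surely finite and square integrable, $\E w_s=a_s$, and $\rho(\diag(\E w_s^2)B)\le1$.
\end{lem}

\begin{proof}
Let $\bar\kappa<1$ be such that $K\le\bar\kappa B$.

\emph{Step 1: a complex solution.} For $\eps\in(0,1)$ and $a\in\bC^\sS$ with $\im a\ge0$, define
\[
w_s^\eps(x)=\frac1{1/F_s'(x)-(Ka)_s-\ii\eps}.
\]
The map $a\mapsto(\E w_s^\eps(L_s))_s$ is continuous and preserves the compact convex set $\{\im a_s\ge0,\ |a_s|\le1/\eps\}$. Let $a=a(\eps)$ be a fixed point. As in the theory of quadratic vector equations~\cite{AEK}, we take imaginary parts. With $p=\im a$ and $M_s=\E|w_s^\eps(L_s)|^2$, this gives
\begin{equation}\label{eq:im}
p_s=M_s\bigl((Kp)_s+\eps\bigr)>0 .
\end{equation}
It follows that $M_sM_tK_{st}K_{ts}\le1$ for all $s,t$.

If $|(Ka)_s|\le1/2$, then $|w_s^\eps|\le2$. Otherwise there is $t$ with $K_{st}>0$ and $M_t\ge|a_t|^2\ge c$, where $c>0$ depends only on $K$. In both cases $M_s\le C$. Thus $M$, $a$ and $p$ are bounded uniformly in $\eps$.

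\emph{Step 2: linearization.} Along the sequence of effective processes, choose $\delta\to0$ so slowly that $\norm{m^s-F_s(\ell^s)}=o(\sqrt\delta)$. Since $q\ne0$, Lemma~\ref{lem:split} provides $\theta$ with $\max_s[m^s]=\delta$. We may assume that $[m^s]/\delta\to d_s$, where $\max_sd_s=1$. These choices do not depend on $\eps$.

Put $X^s=m^s-\E'm^s$ and $\ell_0^s=\E'\ell^s$. By~\eqref{eq:Y} and~\eqref{eq:apriori} with $a=0$, we have $\norm{\ell^s-\ell_0^s}\le C\sqrt\delta$. In particular, $\ell_0^s$ converges in law to $L_s$. The remainder in the first order Taylor expansion of $F_s(\ell^s)$ at $\ell_0^s$ is at most $C|\ell^s-\ell_0^s|^{4/3}$. Its $L^{3/2}$ norm is therefore $O(\delta^{2/3})$. So for any fixed $a\in\bC^\sS$, \eqref{eq:Y} gives
\begin{equation}\label{eq:lin}
X^s=F_s'(\ell_0^s)\bigl(Z^s+(Ka)_sX^s+\nu^s\bigr)+o(\sqrt\delta)\quad\text{in }L^{3/2}.
\end{equation}

\emph{Step 3: contraction.} Fix $\eps$ and take $a=a(\eps)$. The function $w^\eps_s$ is bounded and continuous, and so is $w_s^\eps/F_s'=1+((Ka)_s+\ii\eps)w_s^\eps$. Hence~\eqref{eq:lin} can be rewritten as
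\[
X^s=w_s^\eps(\ell_0^s)\bigl(Z^s+\nu^s-\ii\eps X^s\bigr)+o(\sqrt\delta)\quad\text{in }L^{3/2}.
\]
Insert this in~\eqref{eq:ibp}. The error term contributes $o(\sqrt\delta)\,g_s$, because $G^s$ is Gaussian. The pair $(Z^s,G^s)$ is independent of $\ell_0^s$, and $\E w^\eps_s(\ell_0^s)\to a_s$. So the two terms containing $Z^s$ cancel up to $o(\sqrt\delta)\,g_s$. Using~\eqref{eq:apriori}, we obtain
\[
g_s^2\le M_s\norm{\nu^s-\ii\eps X^s}^2+o(\delta).
\]
By~\eqref{eq:br} and the Cauchy-Schwarz inequality,
\[
\norm{\nu^s-\ii\eps X^s}^2\le\bigl((Kp)_s+\eps\bigr)\Bigl(\sum_tK_{st}\frac{[\mu^{st}]}{p_t}+\eps\delta\Bigr).
\]
Combining these two bounds with~\eqref{eq:im}, \eqref{eq:swap} and $K\le\bar\kappa B$ gives
\[
(1-\bar\kappa)\sum_s\frac{\lambda_sg_s^2}{p_s}\le\eps\delta+o(\delta).
\]
Since $p$ is bounded, $\limsup g_s^2/\delta\le C\eps$, with $C$ independent of $\eps$.

Now let $a$ be a limit point of $a(\eps)$ as $\eps\to0$. As a function of $a_s$, the number $g_s$ is Lipschitz with constant $\norm{Z^s}=O(\sqrt\delta)$. For this $a$ we therefore have
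\begin{equation}\label{eq:small}
g_s=o(\sqrt\delta),\qquad\norm{\nu^s}=o(\sqrt\delta).
\end{equation}

\emph{Step 4: stability.} Let $\psi$ be bounded and continuous. Multiply~\eqref{eq:lin} by $\psi(\ell_0^s)Z^s$ and take expectations. We use~\eqref{eq:small}, the independence of $Z^s$ and $\ell_0^s$, the bound $\norm{X^s}^2\le[m^s]$, and the limit $\norm{Z^s}^2/\delta\to(Bd)_s$. With $D_s=1-(Ka)_sF_s'$, the result is
\begin{equation}\label{eq:test}
\bigl|\E(\psi F_s')(L_s)\bigr|\,\sqrt{(Bd)_s}\le\norm{(\psi D_s)(L_s)}\,\sqrt{d_s}.
\end{equation}

Taking $\psi=1$ shows that $(Bd)_s>0$ implies $d_s>0$. By irreducibility, $d$ and $Bd$ are positive. Since $g_s\ge|\im a_s|\,\norm{Z^s}$, it follows from~\eqref{eq:small} that $a$ is real.

Next take $\psi=F_s'/(D_s^2+\tau)$ in~\eqref{eq:test}, with $\tau>0$. This gives
\[
\E\Bigl[\frac{F_s'(L_s)^2}{D_s(L_s)^2+\tau}\Bigr]\,(Bd)_s\le d_s .
\]
Let $\tau\downarrow0$. We find that $D_s(L_s)\ne0$ almost surely and that $(\E w_s^2)(Bd)_s\le d_s$. As $d$ is positive, $\rho(\diag(\E w_s^2)B)\le1$.

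Finally, along the chosen sequence $\eps\to0$, the variables $w_s^\eps(L_s)$ converge almost surely to $w_s$ and are bounded in $L^2$. Hence $\E w_s=a_s$.
\end{proof}

Let $a$ be as in the lemma, and put $A_s=\E w_s^2$ and $u=Ka-V$. We claim that $u_s<1$ for all $s$. Under (ii) this is immediate, because $a_s^2\le A_s$ and $Ka\le K|a|$.

Assume (i), and put $S_s=1-F_s(L_s)^2$. Then $\E S_s=1-q_s$, and~\eqref{eq:phi} gives
\[
w_s=\frac{S_s}{1-u_sS_s},\qquad\text{so that}\qquad w_s-S_s=u_sS_sw_s .
\]
By (i),
\[
u_s\le\sum_tK_{st}\,\E(w_t-S_t)=\sum_tK_{st}\,u_t\,\E S_tw_t .
\]
If $u_t\le0$, then $w_t>0$ and the corresponding term is nonpositive. If $u_t>0$, then $w_t^2-S_tw_t=u_tS_tw_t^2\ge0$, so $\E S_tw_t\le A_t$. Thus the positive part of $u$ satisfies $u^+\le K\diag(A)\,u^+$. Since $\rho(K\diag(A))\le\bar\kappa<1$, we conclude that $u^+=0$. This proves the claim.

Now set $Y^s=\ell^s-(Ka)_sm^s$, so that $\ell^s-V_sm^s=Y^s+u_sm^s$. By~\eqref{eq:change},
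\[
\norm{m^s-\phi_{u_s}(Y^s)}\to0 .
\]
The variable $m^s$ converges in law to $F_s(L_s)$. By~\eqref{eq:phi}, the bounded variable $\phi_{u_s}'(Y^s)$ therefore converges in law to $w_s$. All the hypotheses of Theorem~\ref{thm:key} hold. Corollary~\ref{cor:rs} gives~\eqref{eq:rsgen}. If $h=0$, it also gives $q=0$, contrary to assumption. \qed

\subsection{Proof of Corollary~\ref{cor:net}}
The initial law can be approximated in $L^2$ by a smooth Lipschitz function of a Gaussian variable. With such initial data, the Euler scheme is a forward iteration for the vectors $\tanh x$. With probability tending to one, $J$ has bounded operator norm. Gronwall's inequality then shows that, for fixed $t$, the scheme approximates $x(t)$ in $\norm{\cdot}_N$ uniformly in $N$.

Hence $r(t)$ and $q(t)$ exist, and each pair $(r(t),q(t))$ is a limit of pairs $(\Res_0(\cA),q(\cA))$. If $\kappa\beta<1$, condition (ii) of Theorem~\ref{thm:general} holds with $V=0$. This proves (b).

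For (c), suppose that $\inf_tr(t)=0$ for a sequence of fields $h\downarrow0$. When $h>0$, the residual and the overlap cannot both tend to zero. So for each of these fields Theorem~\ref{thm:general} gives a solution $(q,u)$ of~\eqref{eq:rsgen}, and the last two relations there imply $0\le u\le\kappa\beta<1$. A limit point of these solutions satisfies~\eqref{eq:rsgen} with $h=0$. As in Corollary~\ref{cor:rs}, it has $q=0$.

Put $\tau=\beta\phi_u'(0)=\beta/(1-u)$. Then~\eqref{eq:rsgen} gives $u=\kappa\beta\tau$ and $0<\tau\le1$. Therefore
\[
\beta=\frac{\tau}{1+\kappa\tau^2}\le\frac1{1+\kappa},
\]
which contradicts the assumption on $\beta$.

For (a), the matrix $J$ is symmetric. Put $m=\tanh x$ and
\[
\mathcal E=\frac1N\Bigl(-\frac12\,m\cdot Jm-h\sum_im_i+\sum_i\int_0^{m_i}\tanh^{-1}(v)\,dv\Bigr).
\]
Then $-\dot{\mathcal E}=N^{-1}\sum_i\sech^2(x_i)\,\dot x_i^2$. With probability tending to one, $|\mathcal E|$ and $\norm{x(t)}_N$ are bounded uniformly in $t$ and $N$. Splitting the sites according to whether $|x_i|\le L$, we get
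\[
\Res_0(m)^2\le\frac1N\sum_i\min\{4,\dot x_i^2\}\le-\cosh^2(L)\,\dot{\mathcal E}+\frac C{L^2}.
\]
Average over $[0,T]$, and let $N$, $T$ and $L$ tend to infinity in that order. \qed

\end{document}
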